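# Mutually avoiding polymers at finite time: the exact right tail, from the GUE edge to large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centred free energy $H$ of a fixed number $N$ of non-crossing continuum directed polymers, with coinciding endpoints, in a white-noise potential. De Luca and Le Doussal found by replicas that, at infinite time, its right tail is that of the sum of the $N$ largest GUE eigenvalues. We prove a finite-time theorem. For every $N$, uniformly over times bounded away from zero, the density of $H$ equals an explicit function up to an exponentially small relative error throughout the range $H\gg t^{1/3}$. The same holds for the real moments of order $p\gg t^{-1/3}$ of the partition function. This proves their conjectured large deviation formula, prefactor included. In this tail the contributions of the $N$ layers fluctuate as the spectrum of an $N\times N$ GUE matrix.

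***Introduction. —*** Let $\mathcal Z_N(t)$ be the partition function of $N$ continuum directed polymers of length $t$ which share one random medium, start and end together, and otherwise avoid each other [1,2]. We set $\hat H=\ln\mathcal Z_N(t)+Nt/12$ and denote its density by $P_N(H,t)$.

De Luca and Le Doussal [1] conjectured that $t^{-1/3}\hat H$ converges to the sum of the $N$ top points at the edge of the Gaussian Unitary Ensemble (GUE). Their main result is a replica calculation, restricted to states made of $N$ equal strings, showing that the two right tails agree once $t\to\infty$. They also proposed a formula for $P_N(H,t)$ at $H\propto t$, by continuation from the integer moments.

The convergence in law is now a theorem. It follows from the identification of the $\mathcal Z_N$ with the KPZ line ensemble [3,4] and from the convergence of that ensemble to the Airy line ensemble [5]. It gives no estimate of the tail when $H/t^{1/3}$ diverges with $t$, or when $t$ is finite.

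For $N=1$ much is known about these regimes. The large deviations were predicted in [6]. Das and Tsai [7] obtained the rate function and the growth of the real moments. Ganguly and Hegde [8] obtained the density to leading exponential order, uniformly in time. For $N\ge2$ there are contour integrals for the integer moments [3,9], upper bounds for the tails of the lower curves [10], and a physics study of two paths on a cylinder [11]. We know of no earlier proof even of the rate function on the line.

Here we determine the right tail for every $N$. With $k_{ij}=k_i-k_j$ and $\Re q>0$, define

$$\tilde\rho_N(q,t)=\frac{e^{Ntq^3/12}}{N!}\int_{\mathbb R^N}\prod_j\frac{dk_j}{2\pi}e^{-tqk_j^2}\prod_{i,j}\Gamma(q+\mathrm ik_{ij})\prod_{i<j}\frac{k_{ij}\sinh\pi k_{ij}}{\pi},\tag{1}$$

$$\rho_N(H,t)=\int_{1+\mathrm i\mathbb R}\frac{dq}{2\pi \mathrm i}\,e^{-qH}\tilde\rho_N(q,t).\tag{2}$$

For integer $q$, Eq. (1) is the $N$-string contribution found in [1].

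**Theorem 1.** *Fix $N\ge1$ and $t_0>0$. For $p>0$ put $H=Ntp^2/4$ and $\kappa=t\min(p,p^3)$. There are $c,C>0$ such that, whenever $t\ge t_0$ and $\kappa\ge C$,*

$$P_N(H,t)=\rho_N(H,t)\big(1+O(e^{-c\kappa})\big),\qquad \mathbb E\,e^{p\hat H}=\tilde\rho_N(p,t)\big(1+O(e^{-c\kappa})\big).\tag{3}$$

*Moreover, up to factors $1+O(\kappa^{-1}\ln^2(2+p))$,*

$$P_N(H,t)\simeq\frac{A}{\sqrt{\pi Ntp}}\,e^{-\frac{4H^{3/2}}{3\sqrt{Nt}}},\qquad \mathbb E\,e^{p\hat H}\simeq A\,e^{Ntp^3/12},\qquad A=\frac{\Gamma(p)^{N^2}\prod_{j<N}j!}{(2\pi)^{N/2}(2tp)^{N^2/2}}.\tag{4}$$

*All constants depend only on $N$ and $t_0$.*

For $t\ge t_0$, the parameter $\kappa$ is large exactly when $H/t^{1/3}$ is large. The theorem therefore covers three regimes and the crossovers between them.

- For $H=\zeta t^{1/3}$ and large $t$, the error is $O(e^{-c\zeta^{3/2}})$ uniformly in $t$. Since $\Gamma(x)\sim1/x$ at the origin, $\tilde\rho_N(ut^{-1/3},t)$ tends to the GUE transform of [1].
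- For $H=zt$ with any $z>0$, Eq. (4) is the formula conjectured in the supplement of [1], with its power $t^{-(N^2+1)/2}$ and its function $\chi_N(z)$.
- For fixed $t$ and $H\to\infty$, Eq. (4) gives the exact asymptotics of the far tail.

We also find how the excess free energy is shared among the layers. Define $\hat h=(\hat h_1,\dots,\hat h_N)$ by $\hat h_1+\dots+\hat h_m=\ln\mathcal Z_m(t)+mt/12$.

**Theorem 2.** *Fix $N$, and let $\kappa\to\infty$ with $t\ge t_0$. Under the law tilted by $e^{p\hat H}$, the vector $\big((\hat h_m-tp^2/4)/\sqrt{tp}\big)_{m\le N}$ converges in distribution to the decreasingly ordered spectrum of an $N\times N$ Hermitian matrix $\mathsf A$ with weight $e^{-\operatorname{Tr}\mathsf A^2}$. Conditioned on $\hat H=Ntp^2/4$, it converges to this spectrum conditioned on $\operatorname{Tr}\mathsf A=0$.*

As in [7], we isolate the first term of a Fredholm-type series. Our estimate of the other terms works only when all the $\hat h_m$ are close to $tp^2/4$ in the sense made precise below. Log-concavity then extends this local information to the whole law. The longer calculations are in the Supplementary Material.

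***Polymers and Whittaker functions. —*** We use the units of [1], in which $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$ with $\xi$ a white noise. Thus $\mathcal Z_m(t)$ is $(2t)^{-m(m-1)/2}\prod_{j<m}j!$ times the $m$-th layer of [2] at time $2t$, with both endpoints at the origin. We write $\Sigma x=\sum_ix_i$. All contours are oriented upwards.

We need the following facts about the Whittaker functions $\psi_\lambda(x)$, $x\in\mathbb R^n$ [12,13]. They are entire and symmetric in $\lambda$, real for real $\lambda$, and obey $|\psi_\lambda|\le\psi_{\Re\lambda}$. For a scalar $a$, $\psi_{\lambda+a}(x)=e^{a\Sigma x}\psi_\lambda(x)$ and $\psi_\lambda(x+a)=e^{a\Sigma\lambda}\psi_\lambda(x)$. If all $\Re(w_i-z_j)>0$, Stade's identity holds:

$$\int\psi_w(x)\psi_{-z}(x)\,e^{-e^{x_1-v}}dx=e^{v\Sigma(w-z)}\prod_{i,j}\Gamma(w_i-z_j).\tag{5}$$

We put $s_n(\lambda)=\big[(2\pi \mathrm i)^nn!\prod_{i\ne j}\Gamma(\lambda_i-\lambda_j)\big]^{-1}$.

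Consider the O'Connell–Yor polymer of length $\tau$, with $M$ Brownian levels of drifts $\alpha_j$. Let $e^{x_1+\dots+x_m}$ be its $m$-path partition function. By [12, Theorem 3.1 and Sec. 4], $x$ has density

$$\psi_\alpha(x)\int_{\mathrm i\mathbb R^M}\psi_{-\lambda}(x)\,e^{\frac\tau2\sum_i(\lambda_i^2-\alpha_i^2)}s_M(\lambda)\,d\lambda,\tag{6}$$

where the contours may be translated together. By [3, Corollaries 1.6 and 1.10], for $\alpha=0$ and $M\to\infty$,

$$\big(x_m-M-\tfrac\tau2+M\ln\theta+\tfrac t{12}\big)_{m\le N}\Rightarrow\hat h,\qquad\theta=\sqrt{M/2t},\quad\tau=2t\theta.\tag{7}$$

A measure $\nu$ is log-concave if $\nu((1-a)B+aB')\ge\nu(B)^{1-a}\nu(B')^a$ for $0<a<1$. This holds when $\nu$ has a log-concave density, and it is preserved by products, affine maps, exponential tilts and weak limits [14]. The following observation is not new; log-concavity is used for the KPZ line ensemble in [15].

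**Lemma 1.** *The law of $\hat h$ is log-concave.*

*Proof.* Take an $n\times M$ array of independent inverse-gamma weights of shape $n/\tau$. By [13, Corollary 3.3], the logarithms of its geometric RSK entries have a log-density equal to an affine function minus a sum of exponentials of linear forms. This is concave. The logarithms of the multi-path partition functions are linear in these variables [13, Eq. (3.9)]. Up to deterministic factors, these partition functions are Riemann sums which converge in law to the O'Connell–Yor ones as $n\to\infty$, by Donsker's theorem. Now apply (7). ∎

***The tail approximant. —*** At finite time, the role of the $N$-point Airy correlation function is played by

$$r_N(h)=\iint s_N(z)s_N(w)\prod_{i,j}\Gamma(z_i-w_j)\;e^{\frac t3\sum_i(z_i^3-w_i^3)}\,\psi_w(h)\psi_{-z}(h)\,dz\,dw.\tag{8}$$

The $z_i$ run on a vertical line in the right half-plane and the $w_i$ on one in the left half-plane.

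We compare two measures on $\mathbb R^N$:

$$\nu(dh)=\frac{e^{p\Sigma h}\,\mathbb P(\hat h\in dh)}{\tilde\rho_N(p,t)},\qquad\mu(dh)=\frac{e^{p\Sigma h}\,r_N(h)\,dh}{\tilde\rho_N(p,t)}.$$

For a small $\epsilon>0$, set

$$\bar p=\min(p,1),\qquad h_*=tp^2/4,\qquad D=\epsilon tp\bar p,\qquad X_m=h_1+\dots+h_m-mh_*.$$

Then $\kappa=tp\bar p^2$, $D\ge\epsilon\kappa$ and $D=\epsilon\sqrt{\kappa\,tp}$. Also $p\le C\kappa$ when $\kappa\geq 1$.

We adjoin to both measures an independent standard exponential variable $\mathcal E$ and put $V=h_1-h_*-\ln\mathcal E$. Given $h$, the event $V\le jD$ has probability

$$b_j(h)=\exp(-e^{h_1-h_*-jD}).$$

Let $Q_j$ be the square $\max(|X_N|,|V|)\le jD$.

**Lemma 2.** *(a) We have $r_N\ge0$, and the image of $r_N(h)dh$ under $\Sigma$ has density $\rho_N$ and Laplace transform $\tilde\rho_N$. In particular $\mu$ is a probability measure.*

*(b) For $t\geq t_0$ and large $\kappa$, the functions $\rho_N$ and $\tilde\rho_N$ have the asymptotics (4). The density $f$ of $X_N$ under $\mu$ satisfies $f(0)\ge c/\sqrt{tp}$ and $|f'|\le C/(tp)$.*

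*(c) For each $\epsilon\in(0,\frac12]$ there is $c>0$ such that $\mu(Q_1^c)\le e^{-c\kappa}$ for $t\ge t_0$ and large $\kappa$.*

The proof is in Sec. I.

***Expansion around the approximant. —*** For $v\in\mathbb R$ let $Y_m=e^{h_1+\dots+h_m-mv}$. A smooth function $\Phi$ on $[0,\infty)^N$ is called *admissible*, with constant $\Lambda\ge1$, if it vanishes for all small enough $y_N$ and $|\partial^\beta\Phi|\le(\Lambda|\beta|^2)^{|\beta|}$ for every multi-index $\beta$. In particular $|\Phi|\le1$. In Sec. II we attach to $\Phi$ entire functions $\mathcal R_n(w,z)$ of $w,z\in\mathbb C^n$.

**Proposition 1.** *For admissible $\Phi$, $t>0$ and $0<\sigma<1$, we have $\mathbb E[\Phi(Y)e^{-Y_1}]=\sum_{n\ge N}\mathcal T_n$, where*

$$\mathcal T_n=\frac1{n!}\int\det\Big[\frac1{z_i-w_j}\Big]\mathcal R_n(w,z)\prod_{i=1}^n\frac{\pi\,e^{\frac t3(z_i^3-w_i^3)-v(z_i-w_i)}}{\sin\pi(w_i-z_i)}\frac{dw_i\,dz_i}{(2\pi \mathrm i)^2}\tag{9}$$

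*and $\Re z_i=-\Re w_i=\sigma/2$. The first term is $\mathcal T_N=\int\Phi(Y)e^{-Y_1}r_N(h)\,dh$.*

This is proved in Sec. III. In Sec. IV we bound the terms $n>N$ and obtain the following comparison.

**Proposition 2.** *Let $\epsilon$ be small enough, $t\ge t_0$, and $\kappa$ large enough. Let $\phi$ be a function of $X_N$ supported in $[-20D,20D]$, or of $(X_1,\dots,X_N)$ supported in $[-20D,20D]^N$. Suppose $|\partial^\beta\phi|\le(e^D|\beta|^2)^{|\beta|}$ for all $\beta$. Then*

$$|\nu(\phi\,b_j)-\mu(\phi\,b_j)|\le e^{-\kappa/20}\qquad\text{for }|j|\le10.\tag{10}$$

***Moments and density. —*** We now prove Theorem 1. Fix $\epsilon$ as in Proposition 2. Let $\eta=e^{-c\kappa}$, with $c\le\min(\epsilon,1/20)$ small enough for Lemma 2(c). Fix a Gevrey cutoff $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$ and $|\chi^{(j)}|\le(Cj^2)^j$.

Apply (10) to $\chi(X_N/2D)(b_2-b_{-2})$ and to $\chi(X_N/20D)\,b_{10}$. With Lemma 2 this gives $\nu(Q_2)\ge1-3\eta$ and $\nu(Q_{10})\le1+\eta$. Hence

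$$\nu(Q_{10}\setminus Q_2)\le4\eta.$$

To control the mass outside $Q_{10}$ we argue as in Borell's lemma [14]. The image of $\nu$ under $(X_N,V)$ is log-concave, by Lemma 1 and the log-concavity of the law of $\ln\mathcal E$. For $j\ge3$ let $A_j=Q_{2j+2}\setminus Q_{2j}$. The triangle inequality gives

$$(1-\tfrac3j)\,Q_2+\tfrac3j\,A_j\subset Q_{10}\setminus Q_2.$$

Since $\nu(Q_2)\ge\frac12$, it follows that $\nu(A_j)\le(8\eta)^{j/3}$. Summing over $j$,

$$\nu(Q_2^c)\le C\eta,\qquad\nu(\mathbb R^N)=1+O(\eta).$$

This is the second formula in (3). It also shows that $b_{10}$ can be removed from (10):

$$|\nu(\phi)-\mu(\phi)|\le C\eta.\tag{11}$$

For the density, let $\ell=\sqrt{\eta tp}$ and take $\phi=\chi(X_N/\ell-j)$ with $j=-2,2,5$. These functions are allowed, because $1/\ell\le e^{D/2}$ and $6\ell\le D$. By (11) and Lemma 2(b),

$$\nu(\phi)=f(0)\big(1+O(\sqrt\eta)\big)\int_{\mathbb R}\phi .$$

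The image of $\nu$ under $X_N$ is thus not a point mass, so it has a log-concave density $f_\nu$. We use this version of the density to define $P_N$.

Each of the intervals $[-3\ell,-\ell]$, $[\ell,3\ell]$ and $[4\ell,6\ell]$ contains a point where $f_\nu\ge f(0)(1-C\sqrt\eta)$. The first two give the same lower bound for $f_\nu(0)$. The interval $[\ell,3\ell]$ also contains a point $x$ where $f_\nu(x)\le f(0)(1+C\sqrt\eta)$. If $x'$ is the point found in $[4\ell,6\ell]$, concavity gives

$$(1-x/x')\ln f_\nu(0)\le\ln f_\nu(x)-(x/x')\ln f_\nu(x'),\qquad x/x'\le\tfrac34.$$

Therefore $f_\nu(0)=f(0)(1+O(\sqrt\eta))$. Removing the tilt gives the first formula in (3), and (4) follows from Lemma 2(b). ∎

***The GUE of size $N$. —*** To prove Theorem 2, put $h=h_*+\sqrt{tp}\,x$ in (8), together with $z=\frac p2+\mathrm ik/\sqrt{tp}$ and $w=-\frac p2+\mathrm ik'/\sqrt{tp}$. The phases linear in $k,k'$ cancel against the translation of the Whittaker functions by $h_*$. The cubic phases are $O(\kappa^{-1/2})$ at fixed $k,k'$. Each $\Gamma(z_i-w_j)/\Gamma(p)$ has modulus at most one and tends to one (Sec. I).

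Write $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$. For $x_1>\dots>x_N$, Eqs. (15) and (16) of [12] give

$$a^{-N(N-1)/2}\psi_{\lambda/a}(ax)\to\det[e^{\lambda_ix_j}]/\Delta(\lambda)\qquad(a\to\infty).$$

The case $\lambda=0$ provides domination for imaginary $\lambda$. Hence the density of $x$ under $\mu$ converges on the ordered sector to

$$\frac{N!\,\big|\int\Delta(k)e^{-|k|^2/2+\mathrm ik\cdot x}\frac{dk}{(2\pi)^N}\big|^2}{\int\Delta(k)^2e^{-|k|^2}\frac{dk}{(2\pi)^N}}=\frac{N!\,\Delta(x)^2e^{-|x|^2}}{\int\Delta(k)^2e^{-|k|^2}dk}.$$

This is the ordered GUE density. It has mass one, so Scheffé's lemma gives convergence in law under $\mu$.

Since $D/\sqrt{tp}\to\infty$, Eq. (11) applies to every fixed compactly supported Gevrey-2 function of $x$. The convergence therefore passes to $\nu$.

Finally, if log-concave densities converge weakly to a continuous density, they converge uniformly with an exponential weight [16, Proposition 2]. We may thus restrict them to the hyperplane $\Sigma x=0$. The tilt is constant there, which gives the conditional statement. ∎

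***Conclusion. —*** For fixed $N$ and $t\ge t_0$, the $N$-string term of [1], continued to real order, gives the whole right tail of the free energy with exponentially small relative error. We have not optimized the exponent $c\kappa$, and the estimates are not uniform as $N\to\infty$ or $t\to0$.

---

# Supplementary Material

We use several times the following identity. It results from the reflection formula and the rational and trigonometric Cauchy determinants:

$$\begin{aligned}&(2\pi \mathrm i)^{2n}n!^2\,s_n(z)s_n(w)\prod_{i,j}\Gamma(z_i-w_j)\Gamma(p+w_j-z_i)\\&\qquad=\det\Big[\frac{\pi}{\sin\pi(p+w_j-z_i)}\Big]\det\Big[\frac1{z_i-w_j}\Big]\prod_{i,j}\frac{\Gamma(1+z_i-w_j)}{\Gamma(1+z_i-w_j-p)}.\end{aligned}\tag{S1}$$

When it is integrated against a symmetric function of $z$, the first determinant may be replaced by $n!$ times the product of its diagonal entries.

## I. Properties of the tail approximant

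Here we prove Lemma 2.

*Positivity.* Take $\Re w_i=-\Re z_i$ in (8) and express the Gamma functions by (5). The integrals over $z$ and $w$ separate, and they are equal by the substitution $w=-z$:

$$r_N(h)=\int dx\,e^{-e^{x_1}}\Big(\int s_N(z)\,e^{\frac t3\sum z_i^3}\psi_{-z}(h)\psi_z(x)\,dz\Big)^2.$$

The inner integral is real, by complex conjugation. So $r_N\ge0$.

*Asymptotics.* From (1),

$$\tilde\rho_N(p+\mathrm iy,t)\,e^{-\mathrm iyNh_*}=\frac{\Gamma(p)^{N^2}}{N!}e^{Ntp^3/12-Ntpy^2/4}\int\frac{dk}{(2\pi)^N}\,e^{-tp|k|^2}\Delta(k)^2E(k,y),$$

$$E=e^{-\mathrm ity(|k|^2+Ny^2/12)}\prod_{i,j}\frac{\Gamma(p+\mathrm iy+\mathrm ik_{ij})}{\Gamma(p)}\prod_{i<j}\frac{\sinh\pi k_{ij}}{\pi k_{ij}}.$$

The ratio $\Gamma(p+\mathrm iy)/\Gamma(p)$ is the characteristic function of the logarithm of a gamma variable. Its second moment is at most $C\bar p^{-2}\ln^2(2+p)$.

Rescale $k$ and $y$ by $(tp)^{-1/2}$. Then $E$ is the sum of $1$, a term odd in $(k,y)$, and a remainder bounded by $C\kappa^{-1}\ln^2(2+p)\,e^{C(|k|+|y|)}$. The odd term integrates to zero. Mehta's integral

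$$\int e^{-tp|k|^2}\Delta(k)^2dk=(2\pi)^{N/2}(2tp)^{-N^2/2}\prod_{j\le N}j!$$

now gives the asymptotics (4) for $\tilde\rho_N$ and, after integrating over $y$, for $\rho_N$. We also get

$$|\tilde\rho_N(p+\mathrm iy,t)|\le C\tilde\rho_N(p,t)\,e^{-Ntpy^2/4}.$$

Once (a) is known, this gives the bound on $f'$ by Fourier inversion, and completes (b).

*Total mass.* Let $B(v)=\int e^{p\Sigma h}\exp(-e^{h_1-v})\,r_N(h)\,dh$. Take $\Re w_i=-p/2$ and $\Re z_i=p/2-\delta$, with $0<\delta\le\bar p/4$. By (5) and (S1),

$$B(v)=\frac1{N!}\int\det\Big[\frac1{z_i-w_j}\Big]\prod_{i,j}\frac{\Gamma(1+z_i-w_j)}{\Gamma(1+z_i-w_j-p)}\prod_i\frac{\pi\,e^{\frac t3(z_i^3-w_i^3)+v(p+w_i-z_i)}}{\sin\pi(p+w_i-z_i)}\frac{dw_i\,dz_i}{(2\pi \mathrm i)^2}.$$

Move each $z_i$ to $\Re z_i=p/2+\delta$. It crosses only the pole $z_i=w_i+p$. The term in which all $N$ residues are taken equals $\tilde\rho_N(p,t)$.

Consider a term in which $j$ of the $z_i$ are still integrated, on $\Re z_i=p/2\pm\delta$. Its factors are bounded as follows:

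- the determinant by $C\bar p^{-N}$;
- each remaining inverse sine by $C/\delta$;
- each Gamma ratio by $C(1+p)\Gamma(1+p)e^{2|\Im(z_i-w_j)|}$.

Each Gaussian integration gives $C/\sqrt{tp}$. So for $\kappa\ge1$ the term is at most

$$C\big[(1+p)\Gamma(1+p)\big]^{N^2}e^{Ntp^3/12}\Big[\frac{e^{tp\delta^2\mp\delta(v-h_*)}}{\delta\sqrt{tp}}\Big]^j.\tag{S2}$$

For any fixed $t,p>0$ the same bound holds with a constant depending on them.

Letting $v\to\infty$, monotone convergence gives $\int e^{p\Sigma h}r_N\,dh=\tilde\rho_N(p,t)$ for all $p>0$. Analytic continuation and Laplace inversion prove (a).

*Concentration.* By the asymptotics of $\tilde\rho_N$, the factor in front of the last bracket in (S2) is at most $C\kappa^C\tilde\rho_N(p,t)$. Choose $\delta=\epsilon\bar p/2$, so that $tp\delta^2-\delta D=-\epsilon^2\kappa/4$. Use the shifted contours at $v=h_*+D$ and the original ones at $v=h_*-D$. This gives

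$$\mu(|V|>D)=1-\mu(b_1)+\mu(b_{-1})\le C\kappa^Ce^{-\epsilon^2\kappa/4}.$$

Also,

$$\mu(e^{\pm\delta X_N})=e^{\mp\delta Nh_*}\frac{\tilde\rho_N(p\pm\delta,t)}{\tilde\rho_N(p,t)}\le C\kappa^Ce^{Ntp\delta^2}.$$

With $\delta=\epsilon\bar p/2N$, Markov's inequality gives $\mu(|X_N|>D)\le C\kappa^Ce^{-\epsilon^2\kappa/4N}$. This proves (c). ∎

## II. Coefficients of the expansion

Let $g=(g_{ij})$ be an $n\times n$ array. For $1\le m\le n$, consider families of $n-m$ disjoint paths with steps $(1,0)$ and $(0,-1)$, the $l$-th going from $(1,m+l)$ to $(n,l)$. Let $\mathcal P_m(g)$ be the sum, over these families, of the product of the $g_{ij}$ on the sites *not* visited. Put $\mathcal P_m=0$ for $m>n$. Passing to the unvisited sites is the device used for the strict-weak polymer in [17].

A family leaves exactly $(m-|a|)_+$ sites unvisited on the diagonal $i-j=a$, and these sites determine the family. So $\mathcal P_m$ is multilinear of degree $m^2$, with coefficients $0$ or $1$, and involves only the $g_{ij}$ with $|i-j|<m$. Each of its monomials contains $m$ distinct diagonal entries $g_{ii}$.

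We use Eqs. (2.4), (3.9) and Corollary 3.4 of [13], applied to the weights $1/g_{ij}$ with the columns reversed. They give the following statement. If the $g_{ij}$ are independent gamma variables of shapes $w_i-z_j>0$, then the vector $x$ defined by $e^{x_1+\dots+x_m}=\mathcal P_m(g)$ has density

$$e^{-e^{x_1}}\psi_w(x)\psi_{-z}(x)\Big/\prod_{i,j}\Gamma(w_i-z_j).\tag{S3}$$

For smooth $F$ with exponentially decaying derivatives, the functional

$$I_s[F]=\frac1{\Gamma(s)}\int_0^\infty g^{s-1}F(g)\,dg$$

is entire in $s$. It satisfies $I_{-l}[F]=(-1)^lF^{(l)}(0)$ for $l=0,1,\dots$, and $I_s[e^{-g}]=1$. We define

$$\mathcal R_n(w,z)=\Big(\bigotimes_{|i-j|<N}I_{w_i-z_j}\Big)\Big[\Phi(\mathcal P_1,\dots,\mathcal P_N)\,e^{-\Sigma g}\Big],$$

where $\Sigma g$ runs over $|i-j|<N$. This function is entire, depends only on the differences $w_i-z_j$, and vanishes for $n<N$.

Below, $\zeta$ runs over the $2n$ entries of $w$ and $z$, and $S=n+\sum|\zeta|$.

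**Lemma 3.** *(a) If $n\ge N$ and all $\Re(w_i-z_j)>0$, then*

$$\int_{\mathbb R^n}\psi_w\psi_{-z}\,\Phi(Y)e^{-Y_1}dh=e^{v\Sigma(w-z)}\prod_{i,j}\Gamma(w_i-z_j)\;\mathcal R_n(w,z).$$

*(b) The family $(\mathcal R_n)$ is supersymmetric. That is, $\mathcal R_n$ is symmetric in $w$ and in $z$, and reduces to $\mathcal R_{n-1}$ when $w_n=z_n$.*

*(c) If $z_i-w_i\in\{0,1,2,\dots\}$ for more than $n-N$ indices $i$, then $\mathcal R_n=0$.*

*(d) With $C=C(N)$ and $L=\Lambda(2n+\sum|\Re\zeta|)^C$,*

$$|\mathcal R_n|\le\prod_\zeta C\,(2+|\zeta|)^{C|\zeta|}\,L^{C|\Re\zeta|}\,(1+|\zeta|\ln L)^C.\tag{S4}$$

*Proof.* For real parameters, (a) is (S3) translated by $v$. The complex case follows by analyticity, and so do the two symmetries in (b).

Under the hypothesis of (c), the corresponding functionals act at $g_{ii}=0$. There $\mathcal P_N=0$, so $\Phi(\mathcal P)$ vanishes together with all its derivatives. This proves (c).

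If $w_n=z_n$, we must set $g_{nn}=0$, so only the families visiting $(n,n)$ survive. In such a family the outermost path runs along the last column and then along the last row, and the last row is completely visited. The other paths form an arbitrary family of the same kind in the $(n-1)\times(n-1)$ array. The variables of the last row and column then contribute factors $I_s[e^{-g}]=1$. This completes (b).

For (d), let $F=\Phi(\mathcal P)e^{-\Sigma g}$. Every derivative of $\mathcal P_1,\dots,\mathcal P_N$ is at most $(1+\Sigma g)^{N^2}$. For a derivative of order $b\ge1$, the chain rule produces at most $(Nb)^b$ terms. Hence

$$|\partial^\beta F|\le\big(2N\Lambda b^3(1+\Sigma g)^{N^2}\big)^be^{-\Sigma g}\le\big(C\Lambda b^{N^2+3}\big)^be^{-\Sigma g/2}.$$

In a variable with parameter $s$ we shall use at most $b_s=\lceil|\Re s|\rceil+1$ derivatives. The total order is then at most $C(n+\sum|\Re\zeta|)$. For these derivatives, $|\partial^\beta F|\le L^{|\beta|}e^{-\Sigma g/2}$.

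In one variable, split $I_s$ at $g=1/L$ and use Taylor's formula, with remainder of order $b_s$, on $[0,1/L]$. This represents $I_s[F]$ as $\sum_{j\le b_s}\int L^{-j}e^{g/2}F^{(j)}(g)\,\pi_j(dg)$. The total variations of the complex measures $\pi_j$ sum to at most

$$\frac1{|\Gamma(s)|}\Big[\int_{1/L}^\infty g^{\Re s-1}e^{-g/2}dg+L^{-\Re s}\Big(1+\sum_{j<b_s}\frac1{j!\,|s+j|}\Big)\Big].$$

Uniformly in $j\ge0$ we have $|(s+j)\Gamma(s)|^{-1}\le C(2+|s|)^{C|s|}$. So the last display is at most $C(2+|s|)^{C|s|}L^{|\Re s|}(1+|s|\ln L)$.

Take the product of these representations. Each $\zeta$ enters at most $2N-1$ of the parameters $s$, and (S4) follows. ∎

## III. Derivation of the expansion

We prove Proposition 1. In this section the constants may depend on $t$, $v$ and $\Phi$. They do not depend on $M$, except in Step 3. The parameters $\theta$ and $\tau$ are those of (7), and $M$ is large.

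**Step 1: an $M$-fold integral.** Put $a_j=\alpha_j-\theta-\frac12$ and

$$F(z)=e^{\tau z^2/2+(M\ln\theta+t/12-v)z},\qquad G(z)=F(z)\prod_j\frac{\Gamma(-a_j)}{\Gamma(z-a_j)}.$$

By (6) and Lemma 3(a), the expectation of $\Phi(Y)e^{-Y_1}$ for the vector in (7) is

$$\mathcal I_M[\mathcal R]=\int_{\Re z_i=-\theta-1}s_M(z)\prod_i\frac{F(z_i)}{F(a_i)}\prod_{i,j}\Gamma(a_j-z_i)\;\mathcal R_M(a,z)\,dz.$$

Fubini's theorem applies by $|\psi_\lambda|\le\psi_{\Re\lambda}$ and (5). Outside Step 3 we take $\alpha=0$. Then $\mathcal I_M[\mathcal R]\to\mathbb E[\Phi(Y)e^{-Y_1}]$ by (7).

**Step 2: contours and uniform bounds.** We use contours of the type introduced in [18]. Let $R=\theta^{1/4}$ and

$$\mathcal W=\{-\tfrac14-(|y|-R)_++\mathrm iy:\ y\in\mathbb R\}.$$

Set $c_w=\frac14$ if $\frac14-\Re w$ is at distance at least $\frac18$ from $\mathbb Z$, and $c_w=\frac12$ otherwise. Define a complex measure $\mathsf m$ on pairs $(w,z)$ by

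$$\int\phi\,d\mathsf m=\int_{\mathcal W}\frac{dw}{2\pi \mathrm i\,G(w)}\Big[\int_{\Re z=c_w}\frac{dz}{2\pi \mathrm i}\frac{\pi\,G(z)\phi(w,z)}{\sin\pi(w-z)}+\sum_{1\le l<c_w-\Re w}(-1)^lG(w+l)\phi(w,w+l)\Big].\tag{S5}$$

The bracket is the integral over a contour which has $\mathcal W$ on its left and $w+1,w+2,\dots$ on its right. Every $z$ that occurs is at distance at least $\frac12$ from $\mathcal W$. We define

$$\mathcal S_M[\mathcal R]=\sum_{n\ge0}\frac1{n!}\int\det\Big[\frac1{z_i-w_j}\Big]\mathcal R_n(w,z)\,d\mathsf m^{\otimes n}.$$

Let $\varphi(x)=x+\frac{x^2}2-(1+x)\ln(1+x)=\frac{x^3}6+O(x^4)$. Then $\varphi''(x)=x/(1+x)$. On $\mathcal W$ and to its right, Stirling's formula gives

$$\ln G(z)=2t\theta^3\varphi(z/\theta)-vz+\frac{tz^2}{12(\theta+z)}+O(1/\theta).$$

So $G(z)\to e^{tz^3/3-vz}$ locally uniformly, and the last three terms are $O(1+|z|)$. We estimate $\Re[\theta^3\varphi(x)]$, with $x=z/\theta$, on each part of the contours.

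- On the lines $\Re z=\frac14$ and $\Re z=\frac12$ it is even in $\Im z$, with second derivative $-\theta\,\Re\frac x{1+x}\le-\frac15$.
- On the vertical part of $\mathcal W$ it equals $y^2/8+O(1)$.
- Along the two diagonal rays its second derivative is $\theta|\Im x|/|1+x|^2>0$. Its initial value and initial slope are both at least $cR^2$. So it is at least $cR|z|$ there.

The sum over $l$ in (S5) occurs only on the diagonal rays. For it we use the exact relation

$$G(z+1)/G(z)=e^{t/12-v}\,e^{M\varphi'(x)},\qquad x=(z+\tfrac12)/\theta=-x_1+\mathrm ix_2.$$

At each $z=w,\dots,w+l-1$ we have $0\le x_1\le|x_2|$. Since $e^{2x_1}(1-2x_1+2x_1^2)\ge1$,

$$\Re\varphi'(x)=-x_1-\ln|1+x|\le-\tfrac12\ln(1+x_2^2-x_1^2)\le0.$$

At $z=w$ we also have $\theta^2(x_2^2-x_1^2)\ge R|w|/2$. This gives $M\Re\varphi'\le-cR|w|$ when $|x_2|\le1$. When $|x_2|\ge1$, the same bound follows from $\Re\varphi'\le-x_1\le-|x_2|/2$. Thus $|G(w+l)/G(w)|\le C^le^{-cR|w|}$, with $l\le|w|+1$. Altogether,

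$$\int e^{c|w|\min(|w|,R)+c|z|\min(|z|,R)}\,d|\mathsf m|\le C.\tag{S6}$$

Next we bound the determinant. Cut $\mathcal W$ into arcs of length $\frac14$. If $w_1,\dots,w_b$ lie in one arc, divided differences replace the $j$-th of their columns by

$$\prod_{l<j}(w_j-w_l)\Big/\prod_{l\le j}(z_i-w_l)$$

without changing the determinant. These entries are at most $2\cdot2^{-(j-1)}$. At least $n/2$ of the $w_j$ satisfy $|w_j|\le2S/n$, and they lie in at most $CS/n$ arcs. By the Hadamard and Cauchy–Schwarz inequalities,

$$\Big|\det\Big[\frac1{z_i-w_j}\Big]\Big|\le(C\sqrt n)^ne^{-cn^3/S}.$$

If $n\ge S^{3/4}$, then $n^3/S\ge S^{5/4}$. If $n<S^{3/4}$ and $S\ge16$, the entries with $|\zeta|\ge S^{1/4}/8$ have total modulus at least $S/4$. Combining the two cases with (S6),

$$\sum_n\frac1{n!}\int\Big|\det\Big[\frac1{z_i-w_j}\Big]\Big|\,e^{cS\min(S^{1/4},R)}\,d|\mathsf m|^{\otimes n}\le C.\tag{S7}$$

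**Step 3: multiplicative families.** Let $U(z)=\prod_l(1-u_lz)$ be a finite product with $u_l\ge0$ and $\sum u_l\le1$. We claim that

$$\mathcal I_M[\mathcal Q]=\mathcal S_M[\mathcal Q]\qquad\text{for }\ \mathcal Q_n=\prod_iU(z_i)/U(w_i).\tag{S8}$$

Absorb $U$ into $F$ and $G$. Take the $a_j$ distinct and within $\frac18$ of $-\theta-\frac12$; the equal case follows by continuity. The zeros of $G$ to the left of $\mathcal W$ are then simple, and they are the points $a_j,a_j-1,a_j-2,\dots$. Define

$$J(w,w')=\int\frac{dz}{2\pi \mathrm i}\,\frac{\pi}{\sin\pi(w-z)}\,\frac{G(z)}{z-w'},$$

where the contour has $w',w,w-1,\dots$ on its left and $w+1,w+2,\dots$ on its right. This function is analytic unless $w'-w$ is a positive integer. If $G(w')=0$, it is entire in $w$.

The left side of (S8) is treated as in [19]. Apply (S1) with $p=0$ and Andréief's identity, and then move the contour across the $a_j$. The result is

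$$\mathcal I_M[\mathcal Q]=\det\big[\delta_{ij}+J(a_i,a_j)/G'(a_i)\big]_{i,j\le M}.\tag{S9}$$

The right side of (S8) is the Fredholm series $\det(1+K)$ on $\mathcal W$, with kernel $K(w,w')=J(w,w')/G(w)$ and measure $dw/2\pi\mathrm i$.

We translate $\mathcal W$ to $\mathcal W-s$, with $s\ge0$. Suppose that $w\in\mathcal W-s$ is at distance at least $\frac14$ from the zeros of $G$. Since $|\Im w|\le|\Re w|+R$, Stirling's formula gives $|1/G(w)|\le Ce^{-c|w|}$. At the points $z=w+l$ in the left half-plane, $|G(z+1)/G(z)|\le Ce^{\tau\Re z}$. Decomposing the contour as in (S5), we obtain

$$|K(w,w')|\le Ce^{-c|w|}.\tag{S10}$$

This is uniform in $s$, and holds for $w'$ on $\mathcal W-s$ or at one of the zeros above.

We may therefore translate the contours in each term of the series, by small steps and one variable at a time. The only poles crossed are zeros $\omega$ of $G$. Each of them adds a discrete index to the Fredholm determinant, with row $K(\omega,w')=J(\omega,w')/G'(\omega)$.

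Suppose that $\omega$ and $\omega+1$ have both been crossed. Taking the residue at $z=\omega+1$ gives

$$J(\omega,w')+J(\omega+1,w')=-G'(\omega+1)\,\mathbf 1_{w'=\omega+1}.$$

In $1+K$, add $G'(\omega+1)/G'(\omega)$ times row $\omega+1$ to row $\omega$, working from the leftmost zero to the right. Row $\omega$ becomes the corresponding row of the identity. So all the discrete indices other than $a_1,\dots,a_M$ can be deleted.

Finally let $s\to\infty$ along values for which $\mathcal W-s$ stays at distance at least $\frac14$ from the zeros. By (S10) and Hadamard's inequality, the terms containing a continuous index tend to zero in total. What remains is (S9). This proves (S8).

**Step 4: polynomial families.** Differentiate (S8) in the $u_l$ at $u=0$. A derivative of $\mathcal Q_n$ of order $d$ is at most $C_dS^de^S$, so (S7) justifies this. It follows that $\mathcal I_M=\mathcal S_M$ on all polynomials in the power sums $\sum_i(w_i^j-z_i^j)$.

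By Stembridge's theorem [20], a polynomial which is symmetric in $w$ and in $z$, and is independent of $x$ when $w_n=z_n=x$, is a polynomial in these power sums. For degree at most $d$ and $n\ge d$ the expression is unique. So one expression serves for all members of a supersymmetric family of degree at most $d$. Hence $\mathcal I_M=\mathcal S_M$ on every such family.

**Step 5: the limit.** Let $\mathcal R_n^{[d]}$ be the Taylor polynomial of $\mathcal R_n$ at the origin, of degree $d=\lceil e^{(\ln M)^2}\rceil$. These polynomials form a supersymmetric family, so $\mathcal I_M[\mathcal R^{[d]}]=\mathcal S_M[\mathcal R^{[d]}]$.

By (S4), $|\mathcal R_n|\le(2S)^{CS}$ everywhere, and $|\mathcal R_n|\le C^n$ when $\sum|\zeta|\le1$. Apply Cauchy's estimates to $x\mapsto\mathcal R_n(xw,xz)$ on $|x|=2$ and on $|x|=1/S$. The second circle gives $|\mathcal R_n^{[d]}|\le C^n(2S)^d$, which we use when $S\ge d$. We obtain

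$$|\mathcal R_n-\mathcal R_n^{[d]}|\le2^{-d}(2S)^{CS},\qquad|\mathcal R_n^{[d]}|\le\big(2\min(S,d)\big)^{CS}.$$

The weight in $\mathcal I_M$ is at most $\exp\big(M^C-\frac\tau4\sum(\Im z_i)^2\big)$. Hence

$$|\mathcal I_M[\mathcal R-\mathcal R^{[d]}]|\le2^{-d}e^{M^C}\to0.$$

Since $\ln d=o(R)$, Eq. (S7) shows that the region $S>S_0$ contributes at most $Ce^{-S_0}$ to $\mathcal S_M[\mathcal R^{[d]}]$, for all large $S_0$ and $M$. In the region $S\le S_0$, for large $M$, all the variables lie on the lines $\Re z=-\Re w=\frac14$, and the integrand converges uniformly.

Letting $M\to\infty$ and then $S_0\to\infty$ gives the expansion with $\sigma=\frac12$. It converges absolutely by Fatou's lemma. Each term is independent of $\sigma\in(0,1)$ by Cauchy's theorem.

It remains to identify $\mathcal T_N$. We have $|\Phi|\le C_qY_N^q$ for every $q>0$. So for $n=N$ the integral in Lemma 3(a) converges for all $w,z$, and the identity extends by analyticity. Together with (S1) at $p=0$, it turns $\mathcal T_N$ into $\int\Phi(Y)e^{-Y_1}r_N\,dh$. ∎

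## IV. Contribution of the terms with more than $N$ pairs

We prove Proposition 2. Put $\gamma=tp^2\bar p$, so that $\gamma\ge\kappa$ and $pD=\epsilon\gamma$. In this section the constants do not depend on $\epsilon$, and $\kappa$ is large depending on $\epsilon$. In particular $2+p\le e^D$.

Take $v=h_*+jD$ and $\Phi=e^{p(X_N-20D)}\phi$, where $X_m=\ln y_m+mjD$. The variables $y_m$ on which $\Phi$ depends are at least $e^{-CD}$ on its support. The identity $y^b\partial_y^b=\prod_{l<b}(\partial_{\ln y}-l)$ then shows that $\Phi$ is admissible with $\Lambda\le e^{CD}$. We shall prove that

$$\sum_{n>N}|\mathcal T_n|\le e^{-Ntp^3/6-\gamma/10}.\tag{S11}$$

This suffices. Indeed, $e^{p\Sigma h}\phi\,b_j=e^{Ntp^3/4+20\epsilon\gamma}\,\Phi e^{-Y_1}$, and $\tilde\rho_N(p,t)\ge c\kappa^{-N^2/2}e^{Ntp^3/12}$ by Lemma 2(b). So the left side of (10) is at most $C\kappa^{N^2/2}e^{(20\epsilon-1/10)\gamma}\le e^{-\kappa/20}$.

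*Free pairs and strings.* In (9), move each pair to $\Re z_i=-\Re w_i=\sigma/2$, where now $\sigma\le2p$ is any positive non-integer. The $z_i$ and $w_j$ stay in opposite half-planes, so the only poles crossed are $z_i=w_i+l$ with $1\le l<\sigma$.

Each pair thus becomes either a *free pair* on the new lines, or an *$l$-string* $z_i=w_i+l$, which we integrate over $\Re w_i=-l/2$. By Lemma 3(c), **every nonzero term has at least $N$ free pairs**.

Since $(z-w)^{-1}=\int_0^\infty e^{-zx}e^{wx}dx$, Gram's inequality bounds the determinant by a factor $1/\sigma$ for each free pair and $1/l$ for each string. For $\Im\zeta=y$, the factor of $\zeta$ in (S4) is at most

$$C(ne^D)^{C\sigma}(2+|y|)^{C|y|}(1+|y|/\sigma)^C.$$

It is integrated against $e^{-t\sigma y^2/2}$ for each variable of a free pair, and against $e^{-tly^2}$ for a string.

Both choices of $\sigma$ below satisfy $t\min(\sigma,1)^3\ge c$. Therefore a free pair and an $l$-string contribute at most

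$$\frac{C\,(ne^D)^{C_1\sigma}}{t\sigma^2|\sin\pi\sigma|}\,e^{t\sigma^3/12-v\sigma}\qquad\text{and}\qquad C\,(ne^D)^{C_1\sigma}e^{tl^3/12-vl},\tag{S12}$$

respectively, where $C_1\ge1$ depends only on $N$.

*The range $N<n\le e^D$.* If $p\le\frac12$, take $\sigma=p$. Otherwise take $\sigma$ within $\epsilon$ of $p$ and at distance at least $\epsilon$ from $\mathbb Z$.

By (S12), a free pair contributes at most $e^{-tp^3/6+C\epsilon\gamma}$, and $tp^3\ge\gamma$. For $1\le l<\sigma$ we have $tl^3/12-lh_*\le-ltp^2/8$. So all string lengths together contribute at most $e^{-\gamma/8+C\epsilon\gamma}$. As at least $N$ pairs are free,

$$|\mathcal T_n|\le\frac{2^n}{n!}\exp\Big(-\frac{Ntp^3}6-\frac{(n-N)\gamma}8+C\epsilon\gamma n\Big).$$

Since $n\le(N+1)(n-N)$, for small $\epsilon$ the sum over this range is at most $Ce^{-Ntp^3/6-\gamma/9}$.

*The range $n>e^D$.* Take $\sigma=\delta\bar p$ with $\delta=1/(4C_1)$. There are no strings. Moreover $(ne^D)^{C_1\sigma}\le\sqrt n$ and $t\sigma^3/12-v\sigma\le-\delta\gamma/8$. Hence

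$$\sum_{n>e^D}|\mathcal T_n|\le\sum_{n>e^D}\frac{(C\sqrt n)^n}{n!}e^{-n\delta\gamma/8}\le C\exp(-\delta\gamma e^D/8).$$

This is negligible in (S11), because $e^D\ge e^{\epsilon\kappa}$ while $tp^3=\gamma\max(p,1)\le C\kappa\gamma$. The two ranges together prove (S11). ∎
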